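# Zeroth-order Gradient Methods: Surrogates, Stability and an Order Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order stochastic gradient descent (SGD) with Gaussian directions is stable on convex and smooth problems because its gradient estimator is unbiased for a convex surrogate of the loss. We ask whether a zeroth-order estimator can be stable for any other reason, and whether reducing its bias helps. We prove that a linear difference estimator has the stability of SGD if and only if its mean is the gradient of the loss averaged against a probability density. For every other such estimator, the generalization gap can exceed the bound for SGD by a factor exponential in the total step size. We then prove an order barrier for all procedures based on noisy function values, including adaptive and nonlinear ones. At resolution $h$, on losses with $\beta\ge4$ bounded derivatives, either the bias is $\Omega(h^2)$ or the mean update expands distances at rate $\Omega(h^{\beta-2})$. Both alternatives are attained, with constants independent of the dimension. Finally, higher-order estimators can have uniform stability of constant order in a regime where the more biased Gaussian estimator has $O(1/\sqrt n)$, where $n$ is the sample size.

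## 1 Introduction

Many learning problems give access to the values of a loss but not to its gradients. Zeroth-order SGD handles them by combining function values taken at distance about $\mu$ from the current model. The resulting gradient estimate is biased, and noise in the values prevents one from taking $\mu$ arbitrarily small. Two families of estimators are standard.

- **Smoothing estimators** take differences along Gaussian or spherical directions (Flaxman et al., 2005; Nesterov and Spokoiny, 2017). Their mean is the gradient of a local average of the loss. Their bias has order $\mu^2$ even on very smooth losses.
- **Higher-order estimators** use signed weights to cancel Taylor terms (Polyak and Tsybakov, 1990; Bach and Perchet, 2016; Akhavan et al., 2020). Their bias has order $\mu^{\beta-1}$ on losses with $\beta$ derivatives.

Zeng and Lei (2026) developed a stability theory for biased gradient methods and applied it to the Gaussian estimator in two ways. Consider $T$ steps of size $\eta$. Measuring the bias against the original loss adds a term of order bias $\times\,\eta T$ to the stability bound, and this term does not decay with $n$ (their Eq. (5.6)). Measuring it against the smoothed loss, which is again convex, removes the term.

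The surrogate enters that analysis only as a device of proof. This leads to our question: *is a convex surrogate necessary for stability, and can an estimator with less bias be equally stable?* Our contributions are as follows.

- We classify the stable linear estimators. If the mean of an estimator is monotone for every convex loss, then it is the gradient of a convolution with a probability density.
- We show that this classification decides generalization. Every other linear estimator violates the bound for SGD by an exponential factor, on a distribution with two examples.
- We determine the optimal trade-off between bias, variance and expansion over all noisy procedures, up to constants depending only on $\beta$. Controlling expansion costs exactly one derivative.
- We find the best smoothing estimator, rule out nonlinear rules on finite stencils, and show that higher-order estimators incur the full term bias $\times\,\eta T$.

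Section 2 reviews related work and Section 3 gives the setting. We state the main results in Section 4 and apply them in Section 5. Sections 6 and 7 contain the proofs, and Section 8 concludes.

## 2 Related Work

**Algorithmic stability.** Stability bounds the generalization gap (Bousquet and Elisseeff, 2002), and SGD has stability $O(\eta T/n)$ on convex, smooth and Lipschitz losses (Hardt et al., 2016). Lei and Ying (2020) introduced on-average model stability. For zeroth-order methods, Nikolakakis et al. (2022) and Liu et al. (2024) need rapidly decaying steps or a very small $\mu$. Zeng and Lei (2026) allow standard steps through the Gaussian surrogate. Zeng et al. (2026) extend this to minimax problems and remove the restriction on $\mu$. These works give sufficient conditions for particular estimators.

The closest impossibility result is due to Boudou et al. (2026). They show that only positively affine rules for aggregating gradients at a common point preserve monotonicity. Our estimators combine function values at different points, and for them linearity is far from sufficient.

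**Gradient estimation.** Hu et al. (2016) study optimization with oracles of prescribed bias and variance, including oracles that are unbiased for a convex approximation. Lam et al. (2020) study the minimax error of finite differences. Ma and Huang (2025) construct unbiased estimators from exact values at vanishing radii, which fall outside our setting of finite noise variance. Our change of measure is the usual Cramér–Rao argument; see Derumigny and Schmidt-Hieber (2023) for its use in bias–variance bounds. To our knowledge, the cost of also requiring monotonicity has not been determined.

**Order barriers.** It is classical that positivity limits the order of a linear approximation (Godunov, 1959; Korovkin, 1960). This principle motivates our barrier and contains its linear, one-dimensional, exactly monotone case. We also use the Fourier argument that a vector field with vanishing line integrals is a gradient (Sharafutdinov, 1994).

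## 3 Background

### 3.1 Problem Setup

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample with $n\ge2$, and let $f(w;z)$ be the loss of $w\in\mathbb R^d$. Write $F(w)=\mathbb E_zf(w;z)$ and $F_S(w)=\frac1n\sum_if(w;z_i)$. The generalization gap of an algorithm $\mathcal A$ is
$$\mathrm{gap}=\mathbb E\big[F(\mathcal A(S))-F_S(\mathcal A(S))\big].$$

We write $\|\cdot\|$ for the Euclidean norm, the induced operator norms, and the total variation of a vector measure. For an integer $\beta\ge2$ and $f\in C^\beta(\mathbb R^d)$, let
$$|f|_\beta=\max_{1\le k\le\beta}\sup_w\|D^kf(w)\|,\qquad \mathcal F_\beta=\{f\text{ convex}:|f|_\beta\le1\}.$$
Losses in $\mathcal F_2$ are 1-Lipschitz and 1-smooth. They need not be nonnegative. A field $g$ is *monotone* if $\langle g(w)-g(w'),w-w'\rangle\ge0$ for all $w,w'$.

### 3.2 Algorithmic Stability

Uniform stability and on-average model stability are defined by
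$$\epsilon_{\rm unif}=\sup_{S,S',z}\mathbb E_{\mathcal A}\big[f(\mathcal A(S);z)-f(\mathcal A(S');z)\big],\qquad \epsilon_{\rm mod}^2=\frac1n\sum_{i=1}^n\mathbb E\|\mathcal A(S)-\mathcal A(S^{(i)})\|^2 .$$
Here $S$ and $S'$ differ in one example, and $S^{(i)}$ replaces $z_i$ by an independent copy. The two runs share their internal randomness. For 1-Lipschitz losses, $\mathrm{gap}\le\min\{\epsilon_{\rm unif},\epsilon_{\rm mod}\}$ (Hardt et al., 2016; Lei and Ying, 2020).

### 3.3 Zeroth-order Estimators

A query at $x$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise. Exact values correspond to $\sigma=0$.

**Definition 3.1 (Difference estimator)** *Let $(a_j,y_j)_{j\le K}$ be random pairs of vectors in $\mathbb R^d$ such that*
$$\sum_ja_j=0\ \text{ a.s.},\qquad \mathbb E\sum_ja_jy_j^\top=I,\qquad \Gamma^2:=\mathbb E\Big(\sum_j\|a_j\|(1+\|y_j\|)\Big)^2<\infty.$$
*The estimator queries the points $w+\mu y_j$, receives answers $Y_j$, and returns $\mu^{-1}\sum_jY_ja_j$.*

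The first two conditions say that the estimator ignores constants and is unbiased on linear functions. Its mean is
$$\bar g^\mu_f(w)=\frac1\mu\int f(w+\mu y)\,\nu(dy),\qquad \nu=\mathbb E\sum_ja_j\delta_{y_j}.$$
We omit the superscript when $\mu=1$. For a unit vector $e$ we write $\nu_e=\langle e,\nu\rangle$.

**Definition 3.2 (Smoothing estimator)** *A difference estimator is a smoothing estimator if there is a probability density $\rho$ such that*
$$\int u\,d\nu=\int\nabla u(y)\rho(y)\,dy\quad\text{for every }u\in C^1\text{ with bounded gradient}.\tag{3.1}$$

In this case $\bar g_f^\mu$ is the gradient of the surrogate $\tilde f(w)=\int(f(w+\mu y)-f(\mu y))\rho(y)\,dy$, which is convex whenever $f$ is.

Zeroth-order SGD starts at $w_1=0$. At step $t$ it draws $m$ examples from $S$ with replacement, applies an independent copy of the estimator to each, and subtracts $\eta$ times the average from $w_t$. It outputs $w_{T+1}$. All results on this algorithm assume
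$$0<\mu\le1,\qquad \Gamma^2\eta^2T\le1,\qquad mT\ge n(1+\sigma^2/\mu^2).\tag{3.2}$$
The second condition has the form of the step size condition of Zeng and Lei (2026). For exact values, the third asks for at least one pass over the data.

Our barrier concerns a much larger class of estimators.

**Definition 3.3 (Noisy procedure)** *Let $\sigma>0$. At a point $w$, a noisy procedure draws a seed $\omega$ and queries $w+y_1,\dots,w+y_K$. Each offset $y_j$, and the output $g\in\mathbb R^d$, is a measurable function of $w$, $\omega$ and the answers received so far. We require $\max_j\|y_j\|\le R(w,\omega)$, where $R(w,\cdot)$ is sub-Gaussian for each $w$.*

*Its variance is $V^2=\sup_w\mathbb E\|g\|^2$, computed for the zero loss. It has bias $b$ and expansion $\kappa\ge0$ if, for every convex $f$ with $|f|_\beta<\infty$, its mean $\bar g_f$ exists and satisfies, for all $w,w'$,*
$$\|\bar g_f(w)-\nabla f(w)\|\le b|f|_\beta,\qquad \langle\bar g_f(w)-\bar g_f(w'),w-w'\rangle\ge-\kappa|f|_\beta\|w-w'\|^2.\tag{3.3}$$

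## 4 Main Results

### 4.1 Linear Estimators

Our first theorem, proved in Section 6.1, shows that smoothing is the only way for a difference estimator to be monotone.

**Theorem 4.1 (Classification)** *For a difference estimator, the following are equivalent.*

*(a) It is a smoothing estimator.*

*(b) The field $\bar g_f$ is monotone for every $f\in\mathcal F_2$.*

*(c) $\det D\bar g_\phi(0)\ge0$ for every convex $\phi\in C^\infty$ whose derivatives of all positive orders are bounded.*

**Remark 4.2** For $d\ge2$, a monotone field need not be a gradient, and (b) assumes no potential. The theorem produces one and shows that it is a convolution. It also shows that the kernel itself is nonnegative, whereas losses of the form $\phi(\langle x,w\rangle)$ detect only its one-dimensional marginals.

The next theorem, proved in Section 6.2, turns the classification into a statement about learning.

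**Theorem 4.3 (Stability dichotomy)** *Fix a difference estimator and an integer $\beta\ge2$, and assume (3.2).*

*(i) For a smoothing estimator and losses in $\mathcal F_2$, each of $\mathrm{gap}$, $\epsilon_{\rm unif}$ and $\epsilon_{\rm mod}$ is at most $60\,\Gamma\eta T/n$.*

*(ii) For any other estimator there is $c>0$, depending only on the estimator and $\beta$, with the following property. For each $\mu$ there is a distribution on two losses in $\mathcal F_\beta$ such that*
$$\mathrm{gap}\ge\frac{c\,\eta T}{n}\exp\big(c\mu^{\beta-2}\eta T\big)\qquad\text{whenever}\quad1\le\mu^{\beta-2}\eta T\le c\log\big(n\mu^{2\beta-2}\big).$$

**Remark 4.4** Part (i) follows the argument of Zeng and Lei (2026), and the new statement is (ii). Since (ii) concerns the gap itself, a different coupling or stability notion cannot avoid it. For example, take $\beta=2$, $\sigma=0$, $m=1$, $T=n$ and a fixed $\mu$, with $\eta T$ a small multiple of $\log n$. Smoothing estimators have gap $O(\log n/n)$, while each other estimator has worst-case gap $\Omega(n^{-1+c'})$ for some $c'>0$.

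### 4.2 Arbitrary Procedures

One might hope to combine small bias with stability by tolerating a little expansion, or by using an adaptive or nonlinear rule. The following theorem, proved in Section 6.3, determines what can be gained. We call its parameter $h$ the *resolution*.

**Theorem 4.5 (Order barrier)** *Let $\beta\ge4$ and $0<h\le1$. There are constants $c,C>0$, depending only on $\beta$, such that every noisy procedure with $V\le d\sigma/(h\sqrt K)$ satisfies*
$$\frac{b}{h^2}+\frac{\kappa}{h^{\beta-2}}\ge c\qquad\text{and}\qquad b\ge ch^{\beta-1}.\tag{4.1}$$
*Conversely, for every $K\ge2$ there are procedures with this variance bound and with*
$$(b,\kappa)=(Ch^2,\,0)\qquad\text{and}\qquad(b,\kappa)=(Ch^{\beta-1},\,Ch^{\beta-2}),\quad\text{respectively}.$$

**Remark 4.6** The second inequality in (4.1) is the familiar bias–variance trade-off. The first is the barrier. Up to constants, only two choices are efficient: a monotone estimator of second order, or an estimator of full order with expansion $h^{\beta-2}$.

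The usual analysis at accuracy $\varepsilon$ takes $\eta T\asymp1/\varepsilon$ and needs $b\lesssim\varepsilon$. Keeping the factor $\exp(2\kappa\eta T)$ of Lemma 6.1 bounded also needs $\kappa\lesssim\varepsilon$. By the theorem, the optimal value of $\max\{b,\kappa\}$ has order $h^{\beta-2}$, compared with $h^{\beta-1}$ for $b$ alone. Thus one derivative is lost. In particular, for $\beta=4$ no procedure improves on plain spherical smoothing by more than a constant factor.

## 5 Applications

Table 1 summarizes the consequences for three families of estimators.

| Estimator | Smoothing | Worst-case stability |
|---|---|---|
| Gaussian or spherical directions | Yes | $O(\eta T/n)$ for every $\mu$ |
| Finite design, $d\ge2$ | No | Exponential growth |
| Order $\beta\ge4$ | No | Exponential growth, then $\Theta(\mu^{\beta-1}\eta T)$ |

*Table 1: Uniform stability of Zeroth-order SGD. Constants depend on the estimator. Theorems 4.3 and 5.3 give the parameter ranges.*

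### 5.1 Smoothing Estimators

The classification lets us optimize over all stable difference estimators. Put $B=\mu^2\int\|y\|^2\rho(y)\,dy$. This is the smoothing error that appears as $d\mu^2$ in Theorem 5.11 of Zeng and Lei (2026). The variance at the zero loss is $V^2=\sigma^2\mu^{-2}\mathbb E\sum_j\|a_j\|^2$.

**Corollary 5.1** *Let $\sigma>0$. Every difference estimator satisfying the conditions of Theorem 4.1 has*
$$BV^2\ge\frac{d^3}{d+2}\cdot\frac{\sigma^2}{K}.$$
*Equality forces $\rho$ to be uniform on a ball centered at the origin. For even $K$, averaged spherical central differences attain it.*

Gaussian central differences give $BV^2=d^2\sigma^2/K$, so they are optimal up to the factor $1+2/d$.

### 5.2 Finite Designs

Coordinate differences and random sign directions (Spall, 1992) draw their offsets from a finite set. For $d\ge2$, no such estimator is a smoothing estimator. Indeed, (3.1) would make $\rho$ constant on the complement of that set, which is connected and has infinite volume. Theorem 4.3(ii) therefore applies to all of them.

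In numerical analysis, nonlinear limiters circumvent Godunov's theorem (van Leer, 1979). On a fixed finite stencil they cannot restore monotonicity here, even with exact values.

**Proposition 5.2** *Let $d\ge2$, let $y_1,\dots,y_K$ be distinct, and let $\Phi:\mathbb R^K\to\mathbb R^d$ be continuous. Suppose that $w\mapsto\Phi(f(w+y_1),\dots,f(w+y_K))$ is monotone for every convex $f$ with $|f|_2<\infty$. Then this field is a constant independent of $f$.*

### 5.3 Higher-order Estimators

A difference estimator has *order $\beta$* if $\int\|y\|^\beta d|\nu|<\infty$ and its mean is exact on polynomials of degree less than $\beta$.

**Theorem 5.3** *Fix an estimator of order $\beta\ge4$. Assume (3.2), $\sigma=0$ and $n^{-1}\le\mu^{\beta-1}\le n^{-1/2}$. Let $\epsilon^*$ be the supremum of $\epsilon_{\rm unif}$ over problems with losses in $\mathcal F_\beta$. There is a constant $C_0$ such that the following hold.*

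*(i) If $\mu^{\beta-2}\eta T\le1$, then $\epsilon^*\lesssim\eta T/n$.*

*(ii) If $\mu^{\beta-2}\eta T\ge C_0\log n$ and $m\ge C_0\eta^2T/\mu^2$, then $\epsilon^*\asymp\mu^{\beta-1}\eta T$.*

*All constants depend only on the estimator and $\beta$.*

**Remark 5.4** Take $T\asymp n$ and $\eta T\asymp\sqrt n$. Tune the bias to the statistical error, so that $\mu^{\beta-1}=n^{-1/2}$, and let $m$ be a large multiple of $\mu^{-2}$. Then every estimator of order $\beta$ has worst-case uniform stability $\Theta(1)$. With the same parameters, the Gaussian estimator has a larger bias and stability $O(1/\sqrt n)$.

## 6 Proofs on Main Results

### 6.1 Classification

**Proof of Theorem 4.1** Under (a), $\bar g_f$ is an average of translates of $\nabla f$, which gives (b). Under (b), the Jacobian in (c) has a positive semidefinite symmetric part. It therefore has no negative real eigenvalue, and (c) follows.

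Now assume (c). For $f\in C^\infty$ with bounded Hessian, define
$$J(f)=\int\nu(dy)\,\nabla f(y)^\top .$$
This equals $D\bar g_f(0)$ when $\nabla f$ is bounded.

*Step 1: if $f$ is also convex, then $e^\top J(f)e\ge0$ for every unit vector $e$.* For large $k$, the function $f_k(y)=\inf_x\{f(x)+k\|y-x\|\}$ is convex and $k$-Lipschitz. It equals $f$ wherever $\|\nabla f\|\le k$, and hence on a centered ball of radius proportional to $k$.

Mollifying $f_k$ at scale $1/k$ gives a function $\phi_k$ admissible in (c). We have $\nabla\phi_k\to\nabla f$ pointwise and $\|\nabla\phi_k(y)\|\le C(1+\|y\|)$ uniformly in $k$. Dominated convergence gives $\det J(f)\ge0$.

Apply this to $f+\frac M2(\|y\|^2-\langle e,y\rangle^2)$ with $M>0$. Since $\int\nu(dy)y^\top=I$, we get
$$\det\big(J(f)+M(I-ee^\top)\big)\ge0 .$$
The left side is $M^{d-1}e^\top J(f)e$ plus lower powers of $M$. Letting $M\to\infty$ proves the claim.

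*Step 2: testing functions that increase in one direction.* Write $y=(s,x)$ with $s=\langle e,y\rangle$ and $x\in e^\perp$. For $\alpha\in C_c^\infty(e^\perp)$ and $0\le\psi\in C_c^\infty(\mathbb R^d)$, we claim that
$$\int U\,d\nu_e\ge0,\qquad\text{where}\quad U(s,x)=\alpha(x)+\int_0^s\psi(r,x)\,dr.\tag{6.1}$$

Let $H(s,x)=\int_0^sU(r,x)\,dr$. Then $U$ is bounded and $H=O(|s|)$. Take $0\le\chi\in C_c^\infty(\mathbb R)$ equal to one near zero, and set $H_R=H\chi(s/R)$. This function has compact support, and
$$\partial_s^2H_R=\psi\chi+\frac{2U\chi'}{R}+\frac{H\chi''}{R^2}\ge-\frac CR$$
with $C$ independent of $R$. Consider
$$f=H_R+\frac{C+1}{2R}s^2+\frac M2\|x\|^2 .$$
We have $\partial_s^2f\ge1/R$, and the Hessian of $H_R$ is bounded. By the Schur complement criterion, $f$ is convex when $M$ is large enough. The term containing $M$ does not affect $\partial_sf$, so Step 1 gives
$$\int\partial_sH_R\,d\nu_e+\frac{C+1}R\ge0.$$
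As $R\to\infty$, $\partial_sH_R$ converges boundedly to $U$. This proves (6.1).

*Step 3: constructing the density.* Take $\psi=0$ in (6.1), with both signs of $\alpha$. This shows that the image of $\nu_e$ under projection onto $e^\perp$ is zero. Hence the Fourier transform $\hat\nu(\xi)=\int\exp(i\langle\xi,y\rangle)\,d\nu$ is orthogonal to every unit vector $e\perp\xi$. We may therefore write $\hat\nu(\xi)=i\gamma(\xi)\xi$ for $\xi\ne0$, with $\gamma$ scalar.

Define a finite signed measure $\rho_e$ by
$$\int\psi\,d\rho_e=\int\Big(\int_0^s\psi(r,x)\,dr\Big)d\nu_e .$$
It is nonnegative by (6.1), and its mass is $\int s\,d\nu_e=1$. For $u\in C^1$ with bounded gradient,
$$\int\partial_eu\,d\rho_e=\int\big(u(s,x)-u(0,x)\big)\,d\nu_e=\int u\,d\nu_e .\tag{6.2}$$
Taking $u=\exp(i\langle\xi,\cdot\rangle)$ gives $\hat\rho_e(\xi)=\gamma(\xi)$ whenever $\langle e,\xi\rangle\ne0$. Fourier transforms of finite measures are continuous, so all $\rho_e$ equal one probability measure $\rho$.

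By (6.2), the distributional gradient of $\rho$ is $-\nu$. Translating $\rho$ by $v$ thus changes it by at most $\|v\|\|\nu\|$ in total variation. Its mollifications therefore converge to it in total variation, so it has a density. Now (6.2) gives (3.1). ∎

### 6.2 Stability Dichotomy

We first adapt the recursion in Theorem 4.3 of Zeng and Lei (2026).

**Lemma 6.1** *Assume (3.2) and let $\kappa,\zeta\ge0$. Suppose that every loss $f$ lies in $\mathcal F_2$ and satisfies, for all $w,w'$,*
$$\langle\bar g^\mu_f(w)-\bar g^\mu_f(w'),w-w'\rangle\ge-\kappa\|w-w'\|^2-\zeta\|w-w'\|.$$
*Then the runs on any two datasets differing in one example satisfy*
$$\big(\mathbb E\|w_{T+1}-w_{T+1}'\|^2\big)^{1/2}\le60\exp(2\kappa\eta T)\,\eta T\,(\Gamma/n+\zeta).$$

**Proof** The shared query noise cancels between the runs. Let $W=\sum_j\|a_j\|\|y_j\|$, so that $\mathbb EW^2\le\Gamma^2$. The noiseless estimate equals $\mu^{-1}\sum_j(f(w+\mu y_j)-f(w))a_j$. It is therefore bounded by $W$ and is $W$-Lipschitz in $w$.

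Put $\Delta_t^2=\mathbb E\|w_t-w_t'\|^2$. Changing the point changes the batch estimate by a vector with second moment at most $\Gamma^2\Delta_t^2$. Changing the dataset changes it by a vector whose conditional mean has norm at most $2\Gamma/n$ and whose second moment is at most
$$4\Gamma^2\Big(\frac1{mn}+\frac1{n^2}\Big)\le\frac{8\Gamma^2T}{n^2}.$$
Expanding the squared distance gives
$$\Delta_{t+1}^2\le(1+2\kappa\eta+2\Gamma^2\eta^2)\Delta_t^2+2\eta(\zeta+2\Gamma/n)\Delta_t+16\Gamma^2\eta^2T/n^2 .$$
With $\Delta=\max_{t\le T+1}\Delta_t$ and $E=\exp(2\kappa\eta T+2)$, iteration yields
$$\Delta^2\le2E\eta T(\zeta+2\Gamma/n)\Delta+16E(\Gamma\eta T/n)^2.$$
Hence $\Delta\le8E\eta T(\Gamma/n+\zeta)$, and $8\exp(2)<60$. ∎

**Proof of Theorem 4.3** Part (i) follows from Lemma 6.1 with $\kappa=\zeta=0$, because the losses are 1-Lipschitz.

For (ii), constants may depend on the estimator and $\beta$. Theorem 4.1 gives a convex $\phi$ for which $J=D\bar g_\phi(0)$ has negative determinant. After subtracting a linear function and multiplying by a positive constant, we have $\bar g_\phi(0)=0$ and $|\phi|_\beta\le1/2$. There are a unit vector $e$ and $0<\lambda\le\Gamma$ with $Je=-\lambda e$.

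Let $z$ be uniform on $\{-1/2,1/2\}$, and define
$$f(w;z)=\mu^\beta\phi(w/\mu)+z\langle e,w\rangle .$$
Both losses lie in $\mathcal F_\beta$. If $\bar z$ is the sample mean, then $\mathrm{gap}=-\mathbb E[\bar z\langle e,w_{T+1}\rangle]$.

Put $\Lambda=\mu^{\beta-2}$ and $\ell=\Lambda\eta T$. Given $S$, the mean estimate at $w$ is
$$\mu^{\beta-1}\bar g_\phi(w/\mu)+\bar ze=\Lambda Jw+\bar ze+r(w),\qquad\|r(w)\|\le C\Lambda\|w\|^2/\mu,\tag{6.3}$$
because $\bar g_\phi$ has bounded second derivatives. Since $\bar g_\phi$ is Lipschitz, this mean also has norm at most $C\Lambda\|w\|+|\bar z|$.

The accumulated deviations of the updates from their conditional means form a martingale. By (3.2), its second moment is at most
$$\eta^2T\Gamma^2(1+\sigma^2/\mu^2)/m\le(\Gamma\eta T)^2/n.$$
Thus $u_t=(\mathbb E[\|w_t\|^2\mid S])^{1/2}$ satisfies
$$u_t\le C\Lambda\eta\sum_{k<t}u_k+\eta T\big(|\bar z|+\Gamma/\sqrt n\big).$$
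Gronwall's inequality gives $u_t\le C\exp(C\ell)\,\eta T\,(|\bar z|+n^{-1/2})$.

We take conditional expectations in the update, use (6.3), and solve the linear recursion. This gives
$$\mathbb E[w_{T+1}\mid S]=-\eta TA\,\bar z\,e+\mathcal E,\qquad A=\frac1T\sum_{k=0}^{T-1}(1+\eta\Lambda\lambda)^k,$$
where, after absorbing a factor $\ell^2$ into the exponential,
$$\|\mathcal E\|\le C\exp(C\ell)\frac{\eta T\Lambda}{\mu}\max_tu_t^2\le C\exp(C\ell)\frac{\eta T}{\mu^{\beta-1}}\Big(\bar z^2+\frac1n\Big).$$
Since $\mathbb E\bar z^2=1/(4n)$ and $\mathbb E|\bar z|^3\le Cn^{-3/2}$,
$$\mathrm{gap}\ge\frac{\eta T}n\Big(\frac A4-\frac{C\exp(C\ell)}{\mu^{\beta-1}\sqrt n}\Big).$$

The hypothesis gives $\ell\ge1$ and $\mu^{\beta-1}\sqrt n\ge\exp(\ell/(2c))$. For small $c$, the subtracted term is therefore at most $1/8\le A/8$. Finally, $\eta\Lambda\lambda\le1$ and the arithmetic–geometric mean inequality give
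$$A\ge(1+\eta\Lambda\lambda)^{(T-1)/2}\ge\tfrac12\exp(\lambda\ell/4).$$
This proves (ii). ∎

### 6.3 Order Barrier

In this subsection, constants depend only on $\beta$. The first lemma shows that noise makes every procedure linear to first order.

**Lemma 6.2** *For a noisy procedure satisfying (3.3), there are vector measures $\nu_w$ with finite first moments and $\|\nu_w\|\le V\sqrt K/\sigma$ such that the fields $w\mapsto\int f(w+y)\,\nu_w(dy)$ also satisfy (3.3). Moreover, every convex $f$ with $|f|_\beta<\infty$ satisfies*
$$\sup_w\int\langle\nabla f(y),\nu_w(dy)\rangle\ge-d\kappa|f|_\beta.\tag{6.4}$$

**Proof** Let $\mathbb E_0$ denote expectation for the zero loss, under which the answers $Y_j$ are independent $N(0,\sigma^2)$ variables. By (3.3), $\mathbb E_0g=0$. For the loss $\theta f$, the law of the seed and the answers has relative density $\exp(\theta P-\theta^2Q/2)$, where
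$$P=\sigma^{-2}\sum_jf(w+y_j)Y_j,\qquad Q=\sigma^{-2}\sum_jf(w+y_j)^2.$$
Since $f$ is Lipschitz, $P$ and $Q$ are sub-exponential. By dominated convergence, the density is differentiable in $L^2$ at $\theta=0$, with derivative $P$. Therefore
$$\lim_{\theta\downarrow0}\frac{\bar g_{\theta f}(w)}\theta=\int f(w+y)\,\nu_w(dy),\qquad\nu_w=\sigma^{-2}\mathbb E_0\Big[g\sum_jY_j\delta_{y_j}\Big].$$
Both inequalities in (3.3) pass to this limit.

For a measurable field $X$ with $\|X\|\le1$, the vectors $Y_jX(y_j)$ are martingale differences. Hence
$$\int\langle X,d\nu_w\rangle\le\frac V{\sigma^2}\Big(\mathbb E_0\Big\|\sum_jY_jX(y_j)\Big\|^2\Big)^{1/2}\le\frac{V\sqrt K}\sigma,$$
which bounds the total variation.

To prove (6.4), let $\nu_w^i$ be the $i$-th coordinate of $\nu_w$, and put
$$A_i(w)=\int f\,d\nu^i_w,\qquad J_i(w)=\int\partial_if\,d\nu_w^i.$$
The bias bound for $f(\cdot-w)$ shows that $A_i$ is bounded. The total variation bound shows that $J_i$ is bounded. Apply the expansion bound to $f(\cdot-w)$ at the points $w+\delta e_i$ and $w$, with $\delta>0$. Taylor's formula gives, uniformly in $w$,
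$$A_i(w+\delta e_i)-A_i(w)+\delta J_i(w+\delta e_i)\ge-\kappa|f|_\beta\,\delta-O(\delta^2).$$
Average over $w\sim N(0,s^2I)$ and sum over $i$. As $s\to\infty$, a fixed shift changes the average of a bounded function by $o(1)$. Letting $s\to\infty$, dividing by $\delta$ and letting $\delta\to0$ proves (6.4). ∎

**Proof of Theorem 4.5** Take the measures of Lemma 6.2, which satisfy $\|\nu_w\|\le d/h$.

*Step 1: extending the bias bound to vector fields.* Let $N(y)=(1+\|y\|^2)^{1/2}$. The chain rule gives $\|D^kN\|\le C_kN^{1-k}$, with constants independent of $d$. The function $p=N-\frac12\log N$ has $|p|_\beta\le C$ and
$$\nabla^2p=\Big(1-\frac1{2N}\Big)\frac{I-\nabla N\nabla N^\top}N+\frac{\nabla N\nabla N^\top}{2N^2}\succeq\frac I{2N^2}.$$

Suppose that each coordinate $\varphi$ of a field $X$ satisfies $|\varphi|_\beta\le A$ and $\|D^2\varphi\|\le AN^{-2}$. Then $\varphi$ is the difference of the convex functions $\varphi+2Ap$ and $2Ap$. Applying the bias bound to their translates and summing over coordinates gives
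$$\Big|\int\langle X,d\nu_w\rangle-\operatorname{div}X(0)\Big|\le CAbd\qquad\text{for every }w.\tag{6.5}$$

*Step 2: a convex test function.* Put $r=h/6$ and $q=\|\nabla N\|^2=1-N^{-2}$. Fix a smooth nondecreasing $\chi$ with $\chi(t)=0$ for $t\le0$ and $\chi(t)=t-1$ for $t\ge2$. Define
$$f=\Psi(N),\qquad\Psi'(t)=r^2\chi\big((1-t^{-2})/r^2\big)\quad(t\ge1).$$
The function $\Psi$ is convex and nondecreasing, so $f$ is convex. Its gradient splits as
$$\nabla f=q\nabla N-r^2\nabla N+r^2Z,\qquad Z=\big(\chi(q/r^2)-q/r^2+1\big)\nabla N .\tag{6.6}$$

The field $Z$ is supported on $\{q\le2r^2\}$, which lies in the unit ball, and $\|Z\|\le3r$. On this set, $\|D^kq\|\le Cr^{2-k}$ and $\|D^k\nabla N\|\le Cr^{1-k}$ for $0\le k\le\beta$. The chain and product rules give $\|D^kZ\|\le Cr^{1-k}$. Since $\beta\ge4$, we obtain
$$|f|_\beta\le Cr^{4-\beta},\qquad\int\langle Z,d\nu_w\rangle\le\frac{3rd}h=\frac d2.\tag{6.7}$$

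*Step 3: the lower bounds.* The fields $q\nabla N$ and $\nabla N$ satisfy the conditions of Step 1 with $A=C$. Their divergences at zero are $0$ and $d$. By (6.5), (6.6) and (6.7),
$$\int\langle\nabla f,d\nu_w\rangle\le Cbd-dr^2/2\qquad\text{for every }w.$$
Comparing this with (6.4) gives $r^2/2\le Cb+C\kappa r^{4-\beta}$, which is the first inequality in (4.1).

For the second, apply (6.5) to $Z$ with $A=Cr^{1-\beta}$. Since $\operatorname{div}Z(0)=d$, (6.7) gives $d-Cr^{1-\beta}bd\le d/2$.

*Step 4: the upper bounds.* We use the estimators of Flaxman et al. (2005) and Bach and Perchet (2016). Let $v$ be uniform on the unit sphere, let $U$ be uniform on the unit ball, and let $\tau\in[0,1]$ be independent of both. Query $w\pm R\tau v$, receive $Y_\pm$, and return
$$\frac d{2R}k(\tau)(Y_+-Y_-)v,$$
where $k$ is a weight function. By the divergence theorem, the mean is $\mathbb E[\tau k(\tau)\nabla f(w+R\tau U)]$. An average of $\lfloor K/2\rfloor$ independent copies meets the variance bound when $R=h(\frac32\mathbb Ek(\tau)^2)^{1/2}$.

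With $\tau=1$ and $k=1$, the mean is monotone and $b\le R^2/2$. For the other case, let $\tau$ be uniform on $[0,1]$. Choose a polynomial $k$ with $\mathbb E[\tau k(\tau)]=1$ and $\mathbb E[\tau^jk(\tau)]=0$ for $2\le j\le\beta-1$. Taylor expansion of $\nabla f$ and $\nabla^2f$ gives
$$\|\bar g_f-\nabla f\|\le CR^{\beta-1}|f|_\beta,\qquad\|D\bar g_f-\nabla^2f\|\le CR^{\beta-2}|f|_\beta.$$
Since $\nabla^2f\succeq0$, the stated bounds follow. ∎

## 7 Proofs on Applications

### 7.1 Smoothing Estimators

**Proof of Corollary 5.1** Let $r=d/\|\nu\|$. Define $X(y)=(3r^2-\|y\|^2)y$ for $\|y\|\le r$ and $X(y)=2r^3y/\|y\|$ otherwise. This field is $C^1$ with bounded derivative, and $\|X\|\le2r^3$. With $s=\|y\|$, we have
$$\operatorname{div}X\ge3dr^2-(d+2)s^2 .$$
Equality holds for $s\le r$. For $s>r$, the difference is $(d-1)(2r^3/s+s^2-3r^2)+3(s^2-r^2)>0$. By (3.1),
$$3dr^2-(d+2)B/\mu^2\le\int\langle X,d\nu\rangle\le2r^3\|\nu\|=2dr^2.$$
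Thus $B\ge\mu^2d^3/((d+2)\|\nu\|^2)$. Combining this with $\|\nu\|\le\mathbb E\sum_j\|a_j\|\le\mu V\sqrt K/\sigma$ proves the inequality.

In the case of equality, $\rho$ vanishes outside the ball of radius $r$. Also $\nu=-\nabla\rho$ vanishes in its interior, where $\|X\|<2r^3$. Hence $\rho$ is uniform on the ball.

Finally, take $K/2$ pairs of queries with $y_j=\pm v$ and $a_j=\pm dv/K$, where $v$ is uniform on the sphere. They give $B=\mu^2d/(d+2)$ and $V^2=d^2\sigma^2/(K\mu^2)$. ∎

### 7.2 Finite Designs

**Proof of Proposition 5.2** Call $f$ admissible if it is convex and $|f|_2<\infty$, and write $\Phi[f]=\Phi(f(y_1),\dots,f(y_K))$. Order the offsets by nonincreasing norm. We show by induction on $k$ that $\Phi[f]$, for admissible $f$, depends only on the values at $y_k,\dots,y_K$. The case $k=1$ is trivial, and the case $k=K+1$ gives the proposition.

Assume the statement for $k$. By the ordering, the set
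$$\mathcal N=\{v\ne0:\langle v,y_j-y_k\rangle<0\text{ for all }j>k\}$$
is open and nonempty. Take $v\in\mathcal N$ and a vector $a$ with $\langle v,a\rangle>0$. Let $\chi$ be an admissible function on $\mathbb R$ that vanishes on $(-\infty,0]$ and has $\chi(1)=1$. Set
$$p_\delta(y)=\chi\Big(\frac{\langle v,y-y_k\rangle}{\delta\langle v,a\rangle}\Big).$$
For small $\delta>0$ and all $j\ge k$, we have $p_\delta(y_j)=0$ and $p_\delta(y_j+\delta a)=\mathbf 1\{j=k\}$. In particular, there is an admissible $p$ with $p(y_j)=\mathbf 1\{j=k\}$ for $j\ge k$. Fix one, independently of $v$, $a$ and $\delta$.

For $s\ge0$, apply monotonicity to $f+sp_\delta$ at the points $\delta a$ and $0$. The induction hypothesis turns this into
$$\big\langle\Phi[f(\cdot+\delta a)+sp]-\Phi[f],\,a\big\rangle\ge0 .$$
Let $\delta\to0$. The vector $D=\Phi[f+sp]-\Phi[f]$ then satisfies $\langle D,a\rangle\ge0$ whenever $\langle v,a\rangle>0$, so it is a multiple of $v$. Since $d\ge2$, the set $\mathcal N$ contains two nonparallel vectors, and therefore $D=0$.

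Now let admissible $f_1,f_2$ agree at $y_{k+1},\dots,y_K$, labeled so that $s=f_2(y_k)-f_1(y_k)\ge0$. Then $\Phi[f_2]=\Phi[f_1+sp]=\Phi[f_1]$, which completes the induction. ∎

### 7.3 Higher-order Estimators

**Proof of Theorem 5.3** For $f\in\mathcal F_\beta$, Taylor's formula and exactness on polynomials give
$$\|\bar g_f^\mu-\nabla f\|\le C\mu^{\beta-1},\qquad\|D\bar g_f^\mu-\nabla^2f\|\le C\mu^{\beta-2}.$$
Lemma 6.1 with $(\kappa,\zeta)=(C\mu^{\beta-2},0)$ proves (i). With $(\kappa,\zeta)=(0,2C\mu^{\beta-1})$, it proves the upper bound in (ii). It remains to prove the lower bound.

*Step 1: the estimator overshoots on a step function.* Fix a unit vector $e$, and define a signed measure $\pi$ on $\mathbb R$ by
$$\int\psi\,d\pi=\int\Big(\int_0^{\langle e,y\rangle}\psi(r)\,dr\Big)\nu_e(dy).$$
It has a density, total mass one and a finite absolute second moment. Exactness on cubics gives
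$$0=\int r^2\,d\pi=\int_0^\infty2x\,\pi(\{|r|>x\})\,dx .$$
Since $\pi(\{|r|>x\})\to1$ as $x\downarrow0$, some half-line has negative mass. Replacing $e$ by $-e$ reflects $\pi$, so we may assume that it is a left half-line. Its complement has mass greater than one. Hence there is a smooth nondecreasing $\psi$, equal to $0$ near $-\infty$ and to $1$ near $+\infty$, with $\int\psi\,d\pi>1$.

The smooth function $q(x)=\int\psi(x+r)\,\pi(dr)$ satisfies $q(0)>1=q(+\infty)$. By Sard's theorem it has a regular value $q_0\in(1,q(0))$. Let $x_0$ be the largest solution of $q(x)=q_0$. Then $q'(x_0)<0$, and $q<q_0$ to the right of $x_0$.

Define a convex $\phi$ by $\phi'(x)=\gamma(\psi(x+x_0)-q_0)$, where $\gamma>0$ is so small that $|\phi|_\beta\le1/2$. For the loss $\phi(\langle e,\cdot\rangle)$ and $\mu=1$, the mean estimate has $e$-component $-v(\langle e,w\rangle)$, where $v(x)=\gamma(q_0-q(x+x_0))$. The function $v$ is bounded by $\Gamma$ and is $\Gamma$-Lipschitz. For some $c\in(0,1]$, it satisfies
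$$v(0)=0,\qquad v(x)\ge c\min\{x,1\}\quad(x\ge0).\tag{7.1}$$

*Step 2: two neighboring datasets.* Let
$$f(w;z)=\mu^\beta\phi(\langle e,w\rangle/\mu)+z\langle e,w\rangle,\qquad S^\pm=(\pm\tfrac12,0,\dots,0).$$
These losses lie in $\mathcal F_\beta$. Put $\Lambda=\mu^{\beta-2}$, $\ell=\Lambda\eta T$ and $\theta=1/(2n\mu^{\beta-1})$, so that $1/(2\sqrt n)\le\theta\le1/2$. On $S^\pm$, the coordinate $x_t=\langle e,w_t\rangle/\mu$ obeys
$$x_{t+1}=x_t+\eta\Lambda\big(v(x_t)\mp\theta\big)+M_{t+1}-M_t,$$
where $M$ is a martingale with $M_1=0$.

A single estimate has second moment at most $\Gamma^2(\mu^{2\beta-2}+1/n)/2\le\Gamma^2/n$. Therefore
$$\mathbb EM_{T+1}^2\le\frac{\Gamma^2\eta^2T}{mn\mu^2}\le\frac{4\Gamma^2\theta^2}{C_0}.$$
By Doob's inequality, each run satisfies $\Gamma\max_t|M_t|\le\theta/2$ with probability at least $1-16\Gamma^4/C_0$. On this event, $\tilde x_t=x_t-M_t$ satisfies
$$\tilde x_{t+1}=\tilde x_t+\eta\Lambda\big(v(\tilde x_t)\mp\theta+\delta_t\big),\qquad|\delta_t|\le\theta/2 .$$

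*Step 3: the runs separate.* Since $\eta\Lambda\Gamma\le1$, the map $x\mapsto x+\eta\Lambda v(x)$ is nondecreasing, and it fixes zero. On the above event for $S^+$, induction gives $\tilde x_t\le0$ for all $t$.

On the event for $S^-$, induction and (7.1) give $\tilde x_t\ge0$ and
$$\tilde x_{t+1}\ge\tilde x_t+\eta\Lambda\big(c\min\{\tilde x_t,1\}+\theta/2\big).$$
Thus $\tilde x_t+\theta/2$ grows by a factor of at least $1+c\eta\Lambda$ per step until $\tilde x_t\ge1$. This takes at most $C\log n/(\eta\Lambda)$ steps, which is at most $T/2$ when $C_0$ is large. It follows that $\tilde x_{T+1}\ge c\ell/2$.

In both runs, $|\tilde x_{T+1}|\le(\Gamma+1)\ell$ always holds, and $\mathbb Ex_{T+1}=\mathbb E\tilde x_{T+1}$. For large $C_0$, we conclude that
$$\mathbb E\langle e,\mathcal A(S^-)-\mathcal A(S^+)\rangle\ge c\mu\ell/4=c\mu^{\beta-1}\eta T/4 .$$
Since $\langle e,w\rangle=f(w;\frac12)-f(w;-\frac12)$, the left side is at most $2\epsilon_{\rm unif}$. ∎

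## 8 Conclusions

For linear zeroth-order estimators, a convex surrogate is necessary as well as sufficient for the stability of SGD, and the surrogate must be a local average of the loss. With noisy values, reducing the bias below second order forces expansion, even for adaptive and nonlinear procedures. We determined this trade-off up to constants independent of the dimension.

Two questions remain. The constants in our lower bounds for the algorithm depend on the estimator, and their dependence on the dimension is unknown. Also, Theorem 4.5 concerns guarantees proportional to $|f|_\beta$. We have not determined whether a nonlinear procedure tuned to one known scale of the loss can do better.
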